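# The Limits of a Biased Intermediary in Monopolistic Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist posts a menu of qualities, and an intermediary who is biased toward high quality then chooses what the buyer learns. Kyriazis and Lou (2026) give conditions under which a large bias earns the seller as much as controlling the information herself. We determine how far this conclusion extends. With an increasing density, it holds whenever her optimum under direct control is a finite monotone pooling outcome. It can fail for a truncated exponential prior. For Myerson-regular priors it can be reversed: any fixed positive bias can reduce total surplus to an arbitrarily small fraction of the Mussa–Rosen profit. For other regular priors, no bias gives the seller more than a vanishing share of her profit under direct control. In both cases the worst-case loss factor is of order $\log\kappa$, where $\kappa$ is the largest normalized second moment of an upper tail of the prior. This order is tight: for every prior with a positive density, every convex cost and every bias, the seller can earn a share of order $1/(1+\log\kappa)$ of the efficient surplus when ties are broken in her favor.

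## 1 Introduction

Buyers often learn what a product is worth to them from a reviewer, a platform or an expert. Such an advisor may care about the buyer and still like quality more than the buyer does. This looks like good news for the seller, because the advisor will withhold information in order to make the buyer trade up.

Kyriazis and Lou (2026), henceforth KL, formalize this idea in the screening model of Mussa and Rosen (1978), assuming an increasing hazard rate. An unbiased intermediary leaves the seller with the Mussa–Rosen profit. Under conditions that make a single item optimal for a seller who controls the information, a sufficiently biased intermediary replicates that optimum. For several items, KL give only a necessary condition. We ask whether a large bias can replace direct control in general, and how much is lost when it cannot.

An example shows what can go wrong. Suppose quality $q$ costs $q^3/3$, and the seller offers quality 1 at price 1 and quality 10 at price 901. One buyer in a hundred has value 100, and the others have value 0. If values are revealed, the high-value buyer takes the premium item and the seller earns about 568. If all hundred buyers are pooled, each takes the basic item and she earns about 67. But pooling sells 100 units of quality rather than 10. The intermediary prefers it as soon as his bias exceeds 1.1, about one percent of the top value. A taste for quality can therefore destroy the market for the best product.

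The seller can redesign her menu, and our results measure how much this helps. We begin with priors that have an increasing hazard rate. If the density is increasing, KL's necessary condition becomes sufficient once its threshold is multiplied by $13/12$, for any convex cost and any finite number of items (Proposition 1). With a truncated exponential prior, however, every large bias can be strictly worse than a small one (Proposition 2).

Our main results allow heavier tails. They are stated in terms of a dispersion index $\kappa$, which is at most 2 under an increasing hazard rate.

- For any fixed positive bias, there are regular priors and convex costs under which every menu and every best response of the intermediary yield total surplus of at most $O(1/\log\kappa)$ times the Mussa–Rosen profit (Proposition 3).
- There are regular priors and convex costs under which even the best bias yields only $O(1/\log\kappa)$ of the profit from direct control (Proposition 4).
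- Both examples are worst possible up to a constant. With seller-preferred tie-breaking, she can always earn $\Omega(1/(1+\log\kappa))$ of the efficient surplus, whatever the bias (Proposition 5).

Two sharp thresholds follow. Among priors whose virtual value has slope at least $\alpha$, the loss is bounded if and only if $\alpha>1/2$. For the cost $q^\eta/\eta$ and a positive bias, a profit share can be guaranteed across all priors if and only if $\eta\le2$.

### Related Literature

The model is KL's, and theirs is the closest work. Our examples are consistent with their Propositions 3 and 4. They limit the broader lesson that profit rises with the bias and that a large bias reproduces direct control.

The direct-control benchmark is due to Bergemann, Heumann and Morris (2022), who show that finite menus with monotone pooling are optimal. The idea of merging adjacent items to learn about the optimal quality increments, which we use in Proposition 1, also goes back to them. Cai, Li and Wu (2025) prove constant-factor guarantees for a seller who controls the information of a unit-demand buyer. Neither paper has an obedience constraint for a third party.

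For an informed buyer and cost $q^\eta/\eta$, Bergemann, Heumann and Morris (2023) show that a constant markup guarantees the share $\eta^{-\eta/(\eta-1)}$ of the efficient surplus. Their worst case is a Pareto prior with index $\eta/(\eta-1)$, and we borrow this pairing of prior and cost in Proposition 3. Guarantees that are logarithmic in the coefficient of variation are known for selling one good to an informed buyer (Giannakopoulos, Poças and Tsigonias-Dimitriadis, 2019). The easier half of Proposition 5 uses a standard estimate of that kind. The slope condition on virtual values is the strong regularity of Cole and Roughgarden (2014). Liu et al. (2026) also find unbounded losses from intermediation under regular priors, but their intermediary runs an auction for his own revenue, whereas ours only provides information.

We verify obedience with the price functions of Dworczak and Martini (2019). Our two necessary conditions are elementary versions of properties of those functions. The device of deriving a menu from a desired price function comes from Mensch and Ravid (2022) and is also used by KL.

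### Organization of the Paper

Sections 2 and 3 set out the model and three lemmas. Section 4 treats increasing hazard rates. Section 5 presents the two heavy-tailed examples, and Section 6 gives the matching guarantee. Section 7 derives the thresholds, and Section 8 lists open questions. The Appendix contains every proof.

## 2 Model

The buyer's value $\theta\in[0,1]$ has distribution $F$ with positive density $f$. We write
$$S(v)=1-F(v),\qquad L(v)=\mathbb E(\theta-v)_+,\qquad \varphi(v)=v-S(v)/f(v).$$
The prior is *regular* if $\varphi$ is increasing. Monotonicity is always meant weakly, and $\mathbb E[X;A]$ denotes $\mathbb E[X\mathbf 1_A]$. The cost $c$ is strictly increasing, strictly convex and continuously differentiable, with $c(0)=0$.

The seller (she) posts a menu, which is a compact set of items $(q,t)\in[0,\bar q]\times\mathbb R_+$ containing $(0,0)$. Menus may be infinite. The intermediary (he) then chooses the distribution $G$ of the buyer's posterior mean $w$. He can choose any mean-preserving contraction of $F$, that is, any $G$ with
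$$I_G(y):=\int_0^y(F-G)\ge0\ \text{ for all } y,\qquad I_G(1)=0 .$$

The buyer picks the item $(q(w),t(w))$ that maximizes $wq-t$, taking the highest quality when indifferent. Thus $q(\cdot)$ is increasing and right-continuous. The intermediary's payoff is $(\theta+b)q-t$, where $b\ge0$ is his bias. His indirect utility is the upper semicontinuous function
$$u(w)=bq(w)+\int_0^wq(y)\,dy .$$
An *outcome* is a menu together with a feasible $G$. It is *obedient* if $G$ maximizes $\int u\,dG$.

Let $\Pi(b)$ be the supremum of expected profit $\mathbb E[t-c(q)]$ over obedient outcomes. As in KL, this lets the seller select among the intermediary's best responses. We use three benchmarks:

- $\Pi^{MR}$ is the optimal profit when $G=F$, and $CS^{MR}$ is the associated consumer surplus. Full disclosure is obedient when $b=0$.
- $\Pi^{BHM}$ is the supremum of profit over all outcomes, which is the value of direct control.
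- $W=\mathbb E\max_{q\le\bar q}[\theta q-c(q)]=\int_0^{\bar q}L(c'(x))\,dx$ is the efficient surplus.

Clearly $\max\{\Pi(b),\Pi^{MR}\}\le\Pi^{BHM}\le W$.

**Definition 1.** The *dispersion* of the prior is
$$\kappa=\sup_{0\le v<1}\ \frac{\mathbb E[(\theta-v)^2\mid\theta\ge v]}{\big(\mathbb E[\theta-v\mid\theta\ge v]\big)^2}\ \ge 1 .$$

Two conventions simplify the examples. First, we build them on an interval $[0,H]$. Dividing values, transfers, costs and the bias by $H$ returns to $[0,1]$, and changes neither $\kappa$ nor any ratio of payoffs. Second, two examples use piecewise linear costs. Obedience does not involve $c$, so a uniform $\varepsilon$-approximation of $c$ moves $\Pi^{BHM}$ and every $\Pi(b)$ by at most $\varepsilon$. Strict inequalities therefore carry over to smooth, strictly convex costs.

## 3 Preliminary Analysis

### 3.1 Profit Unit by Unit

As in Wilson (1993), we view quality $q$ as the bundle of *units* $x\in(0,q]$. The price of unit $x\le q(1)$ is $r(x)=\min\{w:q(w)\ge x\}$, and $t(w)=\int_0^{q(w)}r(x)\,dx$. With $\bar G(y)=\Pr(w\ge y)$, profit equals
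$$\int_0^{q(1)}\big(r(x)-c'(x)\big)\,\bar G(r(x))\,dx .$$
We call the integrand the *earnings* of unit $x$. They are at most
$$\mathbb E\big[(w-c'(x))_+;\,q(w)\ge x\big]\le L(c'(x)).\tag{1}$$

### 3.2 Two Consequences of Obedience

The first lemma is useful for values below the bias. It says that quality cannot be much more concave than a linear function of the posterior mean.

**Lemma 1.** Consider an obedient outcome with $b>0$, and let $q_0=q(\min\operatorname{supp}G)$. If $w\le w'$ lie in $\operatorname{supp}G$ and $w'>0$, then
$$q(w)\le\Big(1+\frac{w'}b\Big)\Big(q_0+\frac w{w'}\,q(w')\Big).$$

The second is useful for values far above the bias. It says that most units sell no better than they would to an informed buyer at a slightly lower price.

**Lemma 2.** Consider an obedient outcome with $b\ge0$, and let $X,D>0$. The units $x\le X$ with $\bar G(r(x))>S(r(x)-D)$ have Lebesgue measure at most $bX/D$.

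### 3.3 Pooling Outcomes

**Definition 2.** A *pooling outcome* is given by cutoffs $0\le v_1<\dots<v_N<v_{N+1}=1$ and increments $\Delta_i\ge0$. The buyer learns only which cell of the resulting partition contains $\theta$. With $w_i=\mathbb E[\theta\mid v_i\le\theta\le v_{i+1}]$, item $i$ has quality $q_i=\sum_{j\le i}\Delta_j$ and price $t_i=\sum_{j\le i}w_j\Delta_j$.

Cell $i$ buys item $i$, and values below $v_1$ buy nothing. Profit is
$$\sum_iS(v_i)\big[w_i\Delta_i-c(q_i)+c(q_i-\Delta_i)\big].\tag{2}$$
Let $\ell_i=w_i-v_i$ and $h_i=v_{i+1}-w_i$, and set $\delta_0=h_0=0$.

**Lemma 3.** A pooling outcome is obedient if there are $\delta_1,\dots,\delta_N\ge0$ such that, for every $i$,
$$\delta_i\ell_i+\delta_{i-1}h_{i-1}=(b-\ell_i)\Delta_i\qquad\text{and}\qquad\delta_i+\Delta_i\ge\delta_{i-1}.\tag{3}$$

## 4 Highly Biased Intermediary

### 4.1 Increasing Densities

Suppose, as in Section 4.2 of KL, that $\Pi^{BHM}$ is attained by a pooling outcome. Their Proposition 4 shows that this outcome is not obedient when $b<\hat b:=\max_i\ell_i$. For increasing densities there is a near converse.

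**Proposition 1.** Suppose that $f$ is increasing and that a pooling outcome with positive increments attains $\Pi^{BHM}$. Then this outcome is obedient for every $b\ge\frac{13}{12}\hat b$.

A highly biased intermediary keeps two cells apart only if the upper item adds enough quality. With an increasing density, the seller finds it worthwhile to separate them only when this is so.

### 4.2 Increasing Hazard Rates

The conclusion does not hold for all priors that KL allow.

**Proposition 2.** Let $f(\theta)$ be proportional to $\exp(-100\theta)$ on $[0,1]$, so that the hazard rate is increasing. There are a cost, a bound $\bar q$ and a bias $b_0\in(0,1/100)$ such that
$$\sup_{b\ge1}\Pi(b)<\Pi(b_0)\le\Pi^{BHM}.$$

Thus profit need not be monotone in the bias, and it need not approach $\Pi^{BHM}$ as the bias grows. The gap in this example is tiny, because the buyers of the lost premium item are exponentially rare. Heavier tails make it large.

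## 5 Heavy Tails

The priors in this section are regular but do not have an increasing hazard rate.

### 5.1 A Small Bias Can Destroy the Market

**Proposition 3.** Fix $a\in(1,2]$ and $b_0>0$. There is a constant $C$ such that, for all large $K$, some environment has the following properties.

(i) The prior satisfies $\kappa\le K$ and $\varphi'\ge1-1/a$.

(ii) For every $b\ge b_0$, every obedient outcome satisfies
$$\mathbb E\big[wq(w)-c(q(w))\big]\le\frac{C}{\ln K}\,\min\{\Pi^{MR},CS^{MR}\},$$
and the minimum is positive.

(iii) If $a<2$, then $\bar q=1$ and $c(q)=q^\eta/\eta$ with $\eta=a/(a-1)$.

Whenever profit is nonnegative, total surplus bounds both profit and consumer surplus. Hence the bias costs both the seller and the buyer almost everything they would get under full disclosure. The case $a=3/2$ is the cubic cost of KL's Example 2.

The prior is a truncated Pareto distribution, under which many scales of value contribute to surplus. Serving them all requires a concave quality schedule, which Lemma 1 rules out. A roughly linear schedule can be close to efficient on only a small share of those scales.

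### 5.2 No Bias Replaces Direct Control

In Proposition 3 the seller would do well with an unbiased intermediary. Even a free choice of bias does not always protect her.

**Proposition 4.** There is an absolute constant $C$ such that, for all large $K$, some environment with a regular prior and $\kappa\le K$ satisfies
$$\sup_{b\ge0}\Pi(b)<\frac{C}{\ln K}\,\Pi^{BHM}.$$

The prior consists of many widely separated segments. The seller wants pooling within each segment and separation across segments. By Lemma 2, the intermediary pools too little within the segments far above his bias. By Lemma 1, the seller cannot keep the segments below his bias apart while giving each the right quality.

## 6 A Matching Guarantee

**Proposition 5.** There is an absolute constant $C$ such that, for every prior, every cost and every $b\ge0$,
$$\Pi(b)\ge\frac{W}{C\,(1+\ln\kappa)} .$$
Under direct control no dependence on the prior is needed: $\Pi^{BHM}\ge W/4$.

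Propositions 3 to 5 together show that, as $K\to\infty$,
$$\sup\frac{\Pi^{MR}}{\Pi(b)}=\Theta(\log K)\ \text{ for each fixed } b>0,\qquad\quad \sup\frac{\Pi^{BHM}}{\sup_b\Pi(b)}=\Theta(\log K).$$
The outer suprema range over environments with $\kappa\le K$ and $W>0$. Both orders are unchanged if only regular priors are allowed.

The proof groups units into blocks by marginal cost and assigns each block to an upper tail of the prior. Where the tail is wide relative to $b$, the seller induces full disclosure. Where it is narrow, she uses pooling, and obedience then requires a nearly convex quality schedule. The main step shows that, after discarding blocks that carry a bounded share of the value, $O(1+\log\kappa)$ convex schedules serve all remaining blocks. The seller posts the best of them.

## 7 Discussion: Two Thresholds

**Corollary 1.**

(i) Fix $\alpha\in[0,1]$. Consider all biases, and all environments with $W>0$ in which $\varphi(\theta)-\alpha\theta$ is increasing. The infimum of $\Pi(b)/\Pi^{MR}$ is positive if and only if $\alpha>1/2$. In that case $\kappa\le2\alpha/(2\alpha-1)$.

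(ii) Fix $b>0$, $\bar q=1$ and $c(q)=q^\eta/\eta$. The infimum of $\Pi(b)/W$ over priors is at least $\eta^{-\eta/(\eta-1)}$ if $1<\eta\le2$. It is zero if $\eta>2$.

An increasing hazard rate is the case $\alpha=1$. So under KL's assumption the loss found in Proposition 2 is bounded by an absolute factor. Part (ii) shows that the quadratic cost, which KL use for their comparative statics, is a boundary case. It guarantees a quarter of the efficient surplus, while no higher exponent guarantees any positive share.

## 8 Conclusion

A taste for quality leads the intermediary to pool nearby values, which helps the seller. It also leads him to pool distant values, which can remove her best products from the market. The second effect can dominate, and the worst-case loss is logarithmic in the dispersion of the prior.

Our bounds are tight only in order. The proof of Proposition 5 gives $C\le3\times10^5$, and we do not know the exact worst-case loss under an increasing hazard rate. We also do not know whether the factor $13/12$ in Proposition 1 can be replaced by 1.

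## References

Bergemann, D., T. Heumann and S. Morris (2022). Screening with persuasion. arXiv:2212.03360.

Bergemann, D., T. Heumann and S. Morris (2023). The optimality of constant mark-up pricing. arXiv:2301.13827.

Cai, Y., Y. Li and J. Wu (2025). Multi-dimensional screening with endogenous information disclosure. arXiv:2502.17809.

Cole, R. and T. Roughgarden (2014). The sample complexity of revenue maximization. *Proceedings of STOC*.

Dworczak, P. and G. Martini (2019). The simple economics of optimal persuasion. *Journal of Political Economy* 127, 1993–2048.

Giannakopoulos, Y., D. Poças and A. Tsigonias-Dimitriadis (2019). Robust revenue maximization under minimal statistical information. arXiv preprint.

Kyriazis, P. and E. Y. Lou (2026). Information intermediaries in monopolistic screening. arXiv:2604.09343.

Liu, J., A. Rubinstein, E. N. Tas, S. M. Weinberg and Q. Zhang (2026). Single-item auctions with a monopolist intermediary. arXiv:2605.21934.

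Mensch, J. and D. Ravid (2022). Monopoly, product quality, and flexible learning. arXiv:2202.09985.

Mussa, M. and S. Rosen (1978). Monopoly and product quality. *Journal of Economic Theory* 18, 301–317.

Wilson, R. (1993). *Nonlinear Pricing*. Oxford University Press.

## Appendix

### Proof of Lemma 1

Let $w_0=\min\operatorname{supp}G$. The claim is trivial if $w\in\{w_0,w'\}$. Otherwise put $\lambda=(w-w_0)/(w'-w_0)\le w/w'$.

Take mass from small neighborhoods of $w_0$ and $w'$, in proportions that give mean $w$, and merge it into an atom at $w$. The result is feasible, so it does not raise the intermediary's payoff. Shrinking the neighborhoods and using upper semicontinuity gives
$$u(w)\le(1-\lambda)u(w_0)+\lambda u(w').$$
The claim follows because $bq(y)\le u(y)\le(b+w')q(y)$ for $y\le w'$. ∎

### Proof of Lemma 2

If $I_G(y)=0$, then $\bar G(y)=S(y)$. This is trivial at $y=0$. For $y>0$, the one-sided derivatives of $I_G\ge0$ give $G(y)\le F(y)\le G(y-)$, where the first inequality is trivial at $y=1$.

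Let $(v,v')$ be a component of $\{I_G>0\}$, and let $v<y<w<y'<v'$ with $w\in\operatorname{supp}G$. Since $I_G$ is bounded away from zero on $[y,y']$, a small mass near $w$ can feasibly be spread to $y$ and $y'$. By obedience and upper semicontinuity, $u(w)$ lies weakly above the chord of $u$ from $y$ to $y'$. Hence
$$\frac{u(w)-u(y)}{w-y}\ge\frac{u(y')-u(w)}{y'-w}\ge q(w).$$
Therefore
$$b\,\big(q(w)-q(y)\big)\ge\int_y^w\big(q(w)-q(z)\big)\,dz=\int_{q(y)}^{q(w)}(r(x)-y)\,dx .$$
Let $y\downarrow v$. Then the average of $r-v$ over $(q(v),q(w)]$ is at most $b$. Since $r$ is increasing,
$$\int_{q(v)}^{x}(r-v)\le b\,(x-q(v))\qquad\text{for all }x\in(q(v),q(w)].\tag{4}$$

Now call a unit $x\le X$ *exceptional* if $\bar G(r(x))>S(r(x)-D)$. For such a unit $I_G(r(x))>0$, so $r(x)$ lies in a component $(v,v')$. From $\bar G(r(x))\le S(v)$ we get $r(x)-v>D$. From $\bar G(r(x))>S(v')=\bar G(v')$ we get a support point $w\in[r(x),v')$. So (4) applies to $x$.

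Let $x^*$ be the supremum of the exceptional units priced in $(v,v')$. By (4) and Markov's inequality, these units have measure at most $b(x^*-q(v))/D$. All units in $(q(v),x^*)$ are priced in $(v,v')$. These intervals are therefore disjoint across components, and they lie in $(0,X]$. Summing over components proves the lemma. ∎

### Proof of Lemma 3

Define $p=0$ on $[0,v_1]$, and
$$p(w)=(w+b)q_i-t_i+\delta_i(w-w_i)\qquad\text{on }[v_i,v_{i+1}].$$
The equality in (3) makes $p$ continuous. The inequality makes the slopes $q_i+\delta_i$ increasing. So $p$ is convex and lies above each of its affine pieces.

We have $u=0$ below $w_1$. From $w_i$ up to the next posterior mean (or up to 1 if $i=N$), $u(w)=(w+b)q_i-t_i$. Since $\delta_i\ge0$, it follows that $p\ge u$, with equality on $\operatorname{supp}G$. As $p$ is affine on each cell, every feasible $G'$ satisfies
$$\int u\,dG'\le\int p\,dG'\le\int p\,dF=\int p\,dG=\int u\,dG .\qquad∎$$

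### Proof of Proposition 1

**Step 1: increments grow.** We show that
$$\Delta_{i+1}/\Delta_i\ge(1+\ell_{i+1}/\ell_i)^2.\tag{5}$$
Relabel the two cells 1 and 2. Let their masses be $m_1$ and $m_2$, and put $m=m_1+m_2$, $S_j=S(v_j)$ and $d=w_2-w_1=h_1+\ell_2$. Let $k=(c(q_2)-c(q_1))/\Delta_2$.

Raising $v_2$ moves mass from cell 2 to cell 1. Per unit of mass, $w_1$ rises at rate $h_1/m_1$ and $w_2$ at rate $\ell_2/m_2$. By (2), the first-order condition is
$$\Delta_2(w_2-k)=\Delta_1S_1h_1/m_1+\Delta_2S_2\ell_2/m_2 .$$
Merging the two cells, with increment $\Delta_1+\Delta_2$, cannot raise profit:
$$\Delta_1S_1d\,m_2/m+\Delta_2\big[m_1(w_2-k)-S_1d\,m_1/m\big]\le0 .$$
Substituting the first display into the second, and using $S_2/m_2\ge S_1/m$, gives
$$\Delta_1S_1\Big(\frac{d\,m_2}m+h_1\Big)\le\Delta_2m_1\Big(\frac{S_1d}m-\frac{S_2\ell_2}{m_2}\Big)\le\frac{\Delta_2m_1S_1h_1}m .$$
Hence $\Delta_2/\Delta_1\ge1+(m_2/m_1)(2+\ell_2/h_1)$.

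Since $f$ is increasing, $h_1\ge m_1/(2f(v_2))$ and $\ell_2\le m_2/(2f(v_2))$. So $m_2/m_1\ge\ell_2/h_1$, and $\Delta_2/\Delta_1\ge(1+\ell_2/h_1)^2$. An increasing density also gives $h_i\le\ell_i$ for every $i$. This proves (5).

**Step 2: obedience.** Define $\delta_i$ recursively by the equality in (3). Then $\delta_1\ge0$. Suppose $\delta_{i-1},\delta_i\ge0$, so that
$$\delta_ih_i\le\delta_i\ell_i\le(b-\ell_i)\Delta_i .$$
Put $\tau=\ell_i/\ell_{i+1}$. By (5), $\delta_{i+1}\ge0$ follows from
$$(b-\ell_{i+1})(1+1/\tau)^2\ge b-\tau\ell_{i+1}.$$
This is clear if $\tau\ge1$. For $\tau<1$ it is equivalent to
$$\frac{b}{\ell_{i+1}}-1\ge\frac{\tau^2(1-\tau)}{1+2\tau},$$
and the right side is at most $\tau(1-\tau)/3\le1/12$.

Finally, using (5) again,
$$(\delta_{i+1}+\Delta_{i+1}-\delta_i)\,\ell_{i+1}=b\Delta_{i+1}-\delta_i(h_i+\ell_{i+1})\ge b\Delta_{i+1}-b\Delta_i(1+1/\tau)\ge0 .$$
So Lemma 3 applies. ∎

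### Proof of Proposition 2

Work on $[0,100]$ with density proportional to $\exp(-\theta)$. Let $\bar q=3$, with marginal cost 1 on $(0,1]$ and 50 on $(1,3]$. The hazard rate is at least 1. Hence $\mathbb E\theta\le1$, and $L(y)\le\exp(1-y)L(1)$ for $y\ge1$. In particular,
$$\mathbb E[\theta(\theta-1)_+]=L(1)+2\int_1^{100}L\le3L(1).$$

**A small bias.** Take the pooling outcome with cutoffs 1 and 99 and increments 1 and 2. Here $\ell_2<1/2<\ell_1<1$. At $b_0=\ell_1$, condition (3) holds with $\delta_1=0$ and $\delta_2>0$. Since $L(1)=S(1)(w_1-1)+S(99)(w_2-w_1)$, profit is
$$S(1)(w_1-1)+2S(99)(w_2-50)=L(1)+S(99)(w_1+w_2-100)>L(1).$$

**A large bias.** Let $b\ge100$ and take any obedient outcome. If $\operatorname{supp}G\subseteq[0,50]$, then profit is at most $L(1)$ by (1).

Otherwise, apply Lemma 1 with $w'=\max\operatorname{supp}G>50$. It gives $q(w)\le2q_0+0.12\,w$ on the support. We bound the earnings of four groups of units.

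- Units $x\le q_0$ have price at most $\min\operatorname{supp}G\le\mathbb E\theta\le1$, so they earn at most zero.
- Units in $(q_0,2q_0]\cap(0,1]$ have measure at most $1/2$, so they earn at most $L(1)/2$.
- By (1) and the convexity of $w(w-1)_+$, units in $(2q_0,1]$ earn at most $0.12\,\mathbb E[w(w-1)_+]\le0.36\,L(1)$.
- Units above 1 earn at most $2L(50)\le2\exp(-49)L(1)$.

The total is less than $L(1)$. Hence $\sup_{b\ge100}\Pi(b)\le L(1)<\Pi(b_0)$. Rescaling and smoothing the cost complete the proof. ∎

### Proof of Proposition 3

Let $V(k)=\int_0^k(1+y)^{1-a}dy$, which is concave and unbounded. We first bound the dispersion of Pareto-like priors.

**Lemma 4.** Let $H\ge4$ and $S(\theta)=(1-\theta/H)/R(\theta)$ on $[0,H]$, where $(1+\theta)^a\le R(\theta)\le M(1+\theta)^a$. Then $\kappa\le512M^2V(H)$.

*Proof.* The ratio in Definition 1 equals $S(v)\,\mathbb E(\theta-v)_+^2/L(v)^2$.

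Let $v\le H/4$. Then $S(v)\le(1+v)^{-a}$ and $\mathbb E(\theta-v)_+^2\le\mathbb E\theta^2\le2V(H)$. Also,
$$L(v)\ge(1+v)S(2v+1)\ge(1+v)^{1-a}/(16M).$$
Since $a\le2$, the ratio is at most $512M^2V(H)$.

Let $v>H/4$. Then $S((v+H)/2)\ge S(v)/(32M)$, so $L(v)\ge(H-v)S(v)/(64M)$. Since $\mathbb E(\theta-v)_+^2\le(H-v)L(v)$, the ratio is at most $64M$. This suffices because $V(H)>1$. ∎

**The environment.** Choose $H$ with $512V(H)=K$, and let
$$S(\theta)=(1-\theta/H)(1+\theta)^{-a}.$$
Then $\kappa\le K$. The hazard rate is $a/(1+\theta)+1/(H-\theta)$. Its reciprocal is at most $(1+\theta)/a$ and has derivative at most $1/a$. This proves (i).

We define the cost through $s=(c')^{-1}$, and set $\bar q=s(H)$. If $a<2$, let $s(k)=k^{a-1}$ and $A=1/(2-a)$. If $a=2$, let $s(k)=k/(1+\ln(1+k))$ and $A=1$. In both cases
$$\frac k{1+V(k)}\le s(k)\le\frac{Ak}{V(k)}\qquad\text{for }k>0.\tag{6}$$
For $a<2$, dividing values by $H$, qualities by $H^{a-1}$ and money by $H^a$ gives (iii).

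**Full disclosure.** The Mussa–Rosen allocation is $s(\varphi_+)$, so
$$\Pi^{MR}=\mathbb E\int_0^{\varphi(\theta)_+}s(k)\,dk,\qquad CS^{MR}=\int_0^Hs(\varphi(\theta)_+)S(\theta)\,d\theta .$$
Let $\varepsilon=(a-1)/(2a)$. On $[1/\varepsilon,H/2]$ we have
$$\varepsilon(1+\theta)\le\varphi\le\theta,\qquad S\ge\tfrac12(1+\theta)^{-a},\qquad f\ge\tfrac12(1+\theta)^{-a-1}.$$
By (6), both $\Pi^{MR}$ and $CS^{MR}$ are at least
$$\frac{\varepsilon^2}4\int_{1/\varepsilon}^{H/2}\frac{V'}{1+V}=\frac{\varepsilon^2}4\ln\frac{1+V(H/2)}{1+V(1/\varepsilon)} .$$
Since $V(H/2)\ge V(H)/2$, this exceeds $(\varepsilon^2/8)\ln K$ for large $K$.

**A biased intermediary.** Take an obedient outcome with $b\ge b_0H$, and put $\gamma=1+1/b_0$. It remains to bound total surplus by a constant that does not depend on $H$. Let
$$\mathcal A=\{w\in\operatorname{supp}G:\ wq(w)>c(q(w))/2\}.$$
If $\mathcal A$ is empty, total surplus is at most zero. Otherwise let $\bar w=\sup\mathcal A>0$.

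Convexity gives $c(q)\ge(q/2)\,c'(q/2)$. So every $w'\in\mathcal A$ satisfies
$$q(w')\le2s(4w')\le8Aw'/V(w').$$
Applying Lemma 1 and letting $w'\to\bar w$ within $\mathcal A$, we get
$$q(w)\le\gamma q_0+8\gamma A\,w/V(\bar w)\qquad\text{for all }w\in\mathcal A .$$

Next, $L(y)\le(1+y)^{1-a}/(a-1)$. Hence $\mathbb Ew\le1/(a-1)$, and
$$\mathbb E[w^2;\,w\le\bar w]\le2\int_0^{\bar w}\mathbb E(w-y)_+\,dy\le2\int_0^{\bar w}L\le\frac{2V(\bar w)}{a-1}.$$
Every buyer receives quality at least $q_0$. Total surplus is therefore at most
$$\mathbb E[wq(w);\,\mathcal A]-\frac{c(q_0)}2\le\sup_{q\ge0}\Big[\frac{\gamma q}{a-1}-\frac{c(q)}2\Big]+\frac{16\gamma A}{a-1}.$$
The right side is finite because $c'$ is unbounded, and it depends only on $a$ and $b_0$. ∎

### Proof of Proposition 4

**The environment.** Let $n=\lfloor K^{1/4}\rfloor$ be large. Put $z_i=n^{2i}$, $H=z_{n+1}$, $T=3+\ln n$ and $\chi(y)=\max\{y,y^{3/2}\}$. Define
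$$R(\theta)=(1+\theta)^2+n\sum_{i=1}^nz_i^2\,\chi\!\Big(\frac{(\theta-z_i)_+}{z_i}\Big),\qquad S(\theta)=\frac{1-\theta/H}{R(\theta)} .$$
The function $1/S$ is a product of positive, increasing, convex functions, so it is convex. Its tangent at $\theta$ meets the horizontal axis at $\varphi(\theta)$. Hence $\varphi$ is increasing and the prior is regular.

For $\theta>z_i$, index $i$ adds at most $nz_i^{1/2}\theta^{3/2}$ to $R$. Summing these geometric bounds gives
$$R(\theta)\le3n(1+\theta)^2,\qquad R(z_i+y)\le17z_i^2+nz_iy\quad\text{for }0\le y\le z_i .\tag{7}$$
Lemma 4 with $a=2$ then gives $\kappa\le4608\,n^2\ln(1+H)\le n^4\le K$.

In the other direction,
$$S(\theta)\le(1+\theta)^{-2},\qquad S(z_i+y)\le\frac{\min\{1,\sqrt{z_i/y}\}}{nz_iy}\quad\text{for }y>0.\tag{8}$$
We integrate these bounds, using the first one for $y\le z_i/n$, and obtain
$$\mathbb E\theta\le1,\qquad L(2z_i)\le\frac2{nz_i},\qquad L(z_i)\le\frac T{nz_i}.\tag{9}$$

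For $i=1,\dots,n$, *block* $i$ consists of $Q_i=z_i/i$ units with marginal cost $z_i$. Let $X_i=Q_1+\dots+Q_i$ and $\bar q=X_n$. Since $Q_{i+1}\ge2Q_i$, we have $X_i\le2Q_i$.

**Direct control.** Use the pooling outcome with cutoffs $z_i$ and increments $Q_i$. By (7) and (8),
$$S(z_i)(w_i-z_i)\ge\int_0^{z_i}S(z_i+y)\,dy-z_iS(2z_i)\ge\frac{\frac12\ln(1+n/17)-1}{nz_i}.$$
By (2), $\Pi^{BHM}\ge(\ln n)^2/(3n)$ for large $n$.

It now suffices to show that every obedient outcome, for every $b\ge0$, has profit at most $48T/n$. Except in case (b) below, we bound the positive part of the earnings.

**Blocks with $z_i\ge n^2b$.** Apply Lemma 2 with $X=X_i$ and $D=z_i/n$. The exceptional units in block $i$ have measure at most $2Q_i/n$. By (1) and (9), they earn at most $2T/(n^2i)\le2/(ni)$ in total.

Any other unit, with price $r$, earns at most $(r-z_i)_+S(r-D)$. If $r\le z_i+2D$, the first bound in (8) shows that this is at most $8/(nz_i)$. If $r>z_i+2D$, the second shows that it is at most $2/(nz_i)$. So block $i$ earns at most $10/(ni)$, and these blocks together earn at most $10T/n$.

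**Blocks with $b/4<z_i<n^2b$.** There are at most two. By (1) and (9), they earn at most $2T/n$ together.

**Blocks with $4z_i\le b$.** Consider a unit $x$ in such a block with positive earnings. Let $w(x)$ be the lowest support point at which it is bought. Then $w(x)\ge r(x)>z_i$ and $\bar G(r(x))=\bar G(w(x))$. There are three cases.

(a) *$w(x)\ge4z_i$.* The unit earns at most
$$2\big(w(x)-2z_i\big)\bar G(w(x))\le2L(2z_i)\le\frac4{nz_i}.$$
All such units together earn at most $4T/n$.

(b) *$w(x)<4z_i$ and $q(w(x))\ge3Q_i$.* Then $r^*:=r(3Q_i)\le w(x)<4z_i$. The units of this kind in block $i$ earn at most $3z_iQ_i\bar G(r^*)$ in total.

Each unit in $(2Q_i,3Q_i]$ has cost at least $z_{i+1}\ge7z_i$ and price at most $r^*$. So these units lose at least $3z_iQ_i\bar G(r^*)$ in total. The intervals $(2Q_i,3Q_i]$ are disjoint, and their losses are not counted anywhere else. Case (b) therefore contributes at most zero on net.

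(c) *$w(x)<4z_i$ and $q(w(x))<3Q_i$.* Let $i_0$ and $m$ be the lowest and highest blocks that contain units of this kind. Units $x\le q_0$ have price at most $\mathbb E\theta\le1$, so their earnings are not positive. Hence $q_0\le X_{i_0}\le2z_{i_0}$.

Block $m$ supplies a support point $w'\in(z_m,b]$ with $q(w')/w'\le3/m$. By Lemma 1, a unit of this kind in a block $i<m$ satisfies
$$x\le q(w(x))\le4z_{i_0}+24z_i/m .$$
The right side therefore bounds the measure of such units in block $i$. It also does so for $i=m$, since $Q_m=z_m/m$. By (1) and (9), these units earn at most
$$\frac Tn\sum_{i=i_0}^m\Big(\frac{4z_{i_0}}{z_i}+\frac{24}m\Big)\le\frac{32T}n .$$

Adding the bounds gives $\Pi(b)\le48T/n$ for every $b$. Hence $\sup_b\Pi(b)/\Pi^{BHM}=O(1/\ln K)$. Rescaling and smoothing the cost complete the proof. ∎

### Proof of Proposition 5

#### Step 1: a grid of cutoffs

Put $v_0=0$, and define $v_{j+1}\in(v_j,1)$ by
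$$\mathbb E[\theta-v_j;\,\theta\ge v_{j+1}]=L(v_j)/2 .$$
Write $S_j=S(v_j)$, $L_j=L(v_j)$, $e_j=L_j/S_j$ and $\mu_j=v_j+e_j=\mathbb E[\theta\mid\theta\ge v_j]$. The definition says that $S_{j+1}(\mu_{j+1}-v_j)=L_j/2$. Since $\mu_j$ is increasing in $j$,
$$L_{j+1}\le L_j/2,\qquad S_{j+1}\le S_j/2,\qquad v_j\to1 .$$

For $j\ge1$, *block* $j$ consists of the units $x\le\bar q$ with $c'(x)\in[v_{j-1},v_j)$. We ignore blocks of measure zero. Let $Q_j$ be the measure of block $j$, and let $k_j$ be its average marginal cost. Define its *value* as $B_j=Q_jS_j(\mu_j-k_j)$. Then
$$Q_jL_j\le B_j\le Q_jL_{j-1}/2.\tag{10}$$

Let $k\in[v_{j-1},v_j)$. The measure $(\theta-v_{j-1})_+dF$ has equal mass on the two sides of $v_j$, and $(\theta-k)_+/(\theta-v_{j-1})$ is increasing for $\theta>v_{j-1}$. So $L(k)\le2S_j(\mu_j-k)$, and
$$W\le2\sum_jB_j.\tag{11}$$

By convexity, producing the cheapest units first costs no more than producing the first $y_j$ units of each block $j$. Hence
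$$c\Big(\sum_jy_j\Big)\le\sum_jk_jy_j\qquad\text{whenever }0\le y_j\le Q_j.\tag{12}$$

Consider a pooling outcome whose cutoffs are finitely many of the $v_j$, with increments $\Delta_j\le Q_j$. The cell that starts at $v_j$ contains $[v_j,v_{j+1}]$, so its mean satisfies
$$v_j+e_j/2\le w_j\le\mu_j.\tag{13}$$
By (12) and (13), its profit is at least
$$\sum_jS_j\Delta_j(w_j-k_j)\ge\frac12\sum_j\frac{\Delta_j}{Q_j}B_j.\tag{14}$$
Taking $\Delta_j=Q_j$ for more and more blocks proves that $\Pi^{BHM}\ge W/4$.

From now on assume $\kappa<\infty$, since otherwise there is nothing more to prove. Call block $j$ *wide* if $e_j>b/2$, and *narrow* otherwise.

#### Step 2: wide blocks

We claim that each block has a price $p_j$ with
$$p_j-k_j\ge e_j/4,\qquad Q_jS(p_j)(p_j-k_j)\ge\frac{B_j}{4\ln(4\kappa)}.\tag{15}$$
If $v_j-k_j\ge e_j$, take $p_j=v_j$.

Otherwise $B_j\le2Q_jL_j$. In the integral $L_j=\int_0^\infty S(v_j+y)\,dy$, the range $y\le e_j/4$ contributes at most $L_j/4$. The range $y\ge\kappa e_j$ contributes
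$$\mathbb E(\theta-v_j-\kappa e_j)_+\le\frac{\mathbb E(\theta-v_j)_+^2}{4\kappa e_j}\le\frac{L_j}4 .$$
So some $y\in[e_j/4,\kappa e_j]$ has $yS(v_j+y)\ge L_j/(2\ln(4\kappa))$. Then $p_j=v_j+y$ satisfies (15).

Take any finite set of wide blocks, and put $y_j=(k_j+p_j)/2$. Offer the allocation $q=\sum_jq^j$, where
$$q^j(w)=Q_j\big[1-\exp\big(-(w-y_j)_+/b\big)\big].$$
If $b=0$, use $q^j(w)=Q_j\mathbf 1\{w\ge y_j\}$ instead. In both cases $u(w)=\sum_jQ_j(w-y_j)_+$. This is convex, so full disclosure is obedient.

The transfer is $t(w)=\int_0^wy\,dq(y)\ge\sum_jy_jq^j(w)$. If $\theta\ge p_j$, then $\theta-y_j\ge e_j/8>b/16$, and so $q^j(\theta)\ge Q_j/17$. By (12), profit is at least $\sum_j(y_j-k_j)S(p_j)Q_j/17$. With (15), this gives
$$\sum_{j\text{ wide}}B_j\le136\ln(4\kappa)\,\Pi(b).\tag{16}$$

#### Step 3: discarding some narrow blocks

Fix a finite set of narrow blocks with total value $B$, and put $\Lambda=8\kappa$. For $i\le j$ in this set, define
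$$\rho(i,j)=\frac{Q_j\,e_i}{Q_i\,(\mu_j-v_i)} .$$
This compares $Q_j$ with the height at $\mu_j$ of the line through $(v_i,0)$ and $(\mu_i,Q_i)$. We have $\rho(i,i)=1$, and
$$\rho(i,l)\ge\rho(i,j)\,\rho(j,l)\qquad\text{for }i\le j\le l.\tag{17}$$
Indeed, (17) says that the increasing function $y\mapsto(y-v_j)/(y-v_i)$ is at least as large at $\mu_l$ as at $\mu_j$.

For $j>i$,
$$\mathbb E[\theta-v_i;\,v_j\le\theta<v_{j+1}]=\frac{L_j}2+(v_j-v_i)(S_j-S_{j+1})\ge\frac{S_j(\mu_j-v_i)}2 .$$
Applying the Cauchy–Schwarz inequality on each cell and summing, we get
$$\sum_{j>i}S_j(\mu_j-v_i)^2\le4\,\mathbb E(\theta-v_i)_+^2\le4\kappa e_iL_i.\tag{18}$$

First discard every $j$ such that $\rho(i,j)<1/\Lambda$ for some $i<j$ in the original set. For such a pair, $k_j\ge v_i$ implies
$$B_j\le Q_jS_j(\mu_j-v_i)\le\frac{Q_i}{\Lambda e_i}\,S_j(\mu_j-v_i)^2 .$$
By (18) and (10), the blocks discarded on account of $i$ have total value at most $B_i/2$. So value at least $B/2$ remains.

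Next, scan the remaining blocks in increasing order. Keep the first. Keep a later block only if its measure is at least 20 times that of the last block kept. By (10), the blocks skipped between a kept block $i$ and the next kept block have value at most
$$20Q_i\sum_{j>i}L_{j-1}/2\le20Q_iL_i\le20B_i .$$

The surviving blocks thus have value at least $B/42$. Any two survivors $i<j$ satisfy
$$Q_j\ge20Q_i,\qquad\rho(i,j)\ge1/\Lambda.\tag{19}$$

#### Step 4: covering the survivors by convex schedules

Split the survivors into consecutive *runs*. The first survivor opens the first run. If $o$ opens a run, the next run is opened by the first survivor $j>o$ with $\rho(o,j)\ge2\Lambda^2$.

Suppose $j$ lies $2d$ runs after $i$, with $d\ge1$. Apply (17) and (19) along the chain from $i$, through the next $2d$ openers, to $j$. This gives
$$\rho(i,j)\ge\Lambda^{-2}(2\Lambda^2)^{2d-1}\ge2^d.\tag{20}$$

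Within the run opened by $o$, we have $1\le\Lambda\rho(o,j)<2\Lambda^3$. Give $j$ the *class* $\lfloor\log_2(\Lambda\rho(o,j))\rfloor$. There are at most $2+3\log_2\Lambda$ classes. For each run and class there is a number $\sigma$ such that all members satisfy
$$\sigma\le\frac{Q_j}{\mu_j-v_o}<2\sigma.\tag{21}$$

A *plan* consists of a parity of runs, a class, and one of the two options below. In each run of that parity that contains the class, let $i$ be the first member of the class.

- Option A selects only $i$ and sets $g_i=Q_i/(2e_i)$. It *serves* $i$.
- Option B selects all members of the class in the run. It sets $g_i=\sigma/2$, and $g_j=0$ for the other members. It *serves* all members except $i$.

There are at most $4(2+3\log_2\Lambda)$ plans, and every survivor is served by one of them.

Fix a plan. For each selected $j$, let
$$P_j(y)=\sum_{i\le j,\ i\text{ selected}}g_i\,(y-v_i).$$
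We claim that
$$P_j(\mu_j)\le Q_j\ \text{ if $j$ is selected},\qquad P_j(\mu_j)\ge\tfrac9{40}Q_j\ \text{ if $j$ is served}.\tag{22}$$

For the upper bound, the run of $j$ contributes at most $Q_j/2$. This is immediate under Option A, and it follows from (21) under Option B. Under both options $g_i\le Q_i/(2e_i)$. So, by (20), the run $2d$ places earlier contributes at most $Q_j/(2\rho(i,j))\le2^{-d-1}Q_j$. Summing over $d\ge1$ gives the bound.

The lower bound is immediate under Option A. Under Option B, (21) and (19) give
$$P_j(\mu_j)\ge\frac\sigma2\big[(\mu_j-v_o)-(v_i-v_o)\big]\ge\frac12\Big(\frac{Q_j}2-Q_i\Big)\ge\frac9{40}Q_j .$$

#### Step 5: implementing a plan

Use the selected $v_j$ as cutoffs. The function
$$P(y)=\sum_{i\text{ selected}}g_i(y-v_i)_+$$
is convex and equals $P_j$ on the cell that starts at $v_j$. By (13),
$$P_j(\mu_j)/2\le P(w_j)\le P_j(\mu_j).$$
Let $j^-$ be the previous selected block, and put $D_j=P(w_j)-P(w_{j^-})$. For the first selected block, put $D_j=P(w_j)$. By (22), $0\le D_j\le Q_j$. If $j$ is served, then (22) and (19) give
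$$D_j\ge\Big(\frac9{80}-\frac1{20}\Big)Q_j=\frac{Q_j}{16}.$$

The blocks are narrow, so $\ell_j\le e_j\le b/2$. Set
$$\Delta_j=\frac{b\,D_j}{2(b-\ell_j)}\in[D_j/2,\,D_j],\qquad\delta_j=\frac b2\sum_{i\le j,\ i\text{ selected}}g_i .$$
The numbers $\delta_j$ are nonnegative and increasing, and
$$\delta_j\ell_j+\delta_{j^-}h_{j^-}=\frac b2D_j=(b-\ell_j)\Delta_j .$$
By Lemma 3, this pooling outcome is obedient. By (14), its profit is at least $1/64$ of the value of the blocks that the plan serves.

Summing over plans, and taking the supremum over finite sets of narrow blocks, we obtain
$$\sum_{j\text{ narrow}}B_j\le42\cdot64\cdot4\,\big(2+3\log_2(8\kappa)\big)\,\Pi(b).$$
Together with (11) and (16), this gives $W\le3\times10^5\,(1+\ln\kappa)\,\Pi(b)$. ∎

### Proof of Corollary 1

(i) For $\alpha\le1/2$, use Proposition 3 with $a=2$.

Let $\alpha>1/2$. Condition on $\theta\ge v$, and put $Y=\theta-v$. Integration by parts gives $\mathbb E[\varphi-v]=0$ and $\mathbb E[Y(\varphi-v)]=\mathbb EY^2/2$. Since $\varphi-\alpha Y$ is increasing in $Y$,
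$$\tfrac12\,\mathbb EY^2=\operatorname{Cov}(Y,\varphi)\ge\alpha\operatorname{Var}Y .$$
Hence $\kappa\le2\alpha/(2\alpha-1)$. The claim follows from Proposition 5 and $\Pi^{MR}\le W$.

(ii) For $\eta>2$, use Proposition 3 with $a=\eta/(\eta-1)$ and $b_0=b$.

For $\eta\le2$, take the constant-markup menu of Bergemann, Heumann and Morris (2023):
$$q(w)=(w/\eta)^{1/(\eta-1)},\qquad t(w)=q(w)^\eta .$$
Here $q$ is convex, so $u$ is convex and full disclosure is obedient. Type $\theta$ yields profit $(1-1/\eta)(\theta/\eta)^{\eta/(\eta-1)}$. This is the share $\eta^{-\eta/(\eta-1)}$ of his efficient surplus. ∎
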